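# Cost estimates of nearly first order for finite element discretizations of optimal control problems of *p*-Laplace type

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a box-constrained tracking problem on a bounded convex domain in $\mathbb R^d$, $d\in\{2,3\}$. The state equation is the $p$-Laplace equation with $p>2$ or, more generally, derives from a radial potential with $(p,\varepsilon)$-structure. States are discretized by linear finite elements, and controls either variationally or by piecewise constants. We prove that the error in the optimal cost is $O(h)$ if $p\le4$ and zero lies strictly between the control bounds, and $O(h|\log h|^{p/(p-d)})$ if $p>d$ and the zero control is admissible. The estimates are uniform in $\varepsilon\in[0,1]$ and need no regularity hypothesis on states or controls. The orders known before, $2/p$ and $1/(p-1)$, rest on a hypothesis that fails for the $p$-Laplacian with $p>2$. An example shows that no order above one holds for all $p$ uniformly over bounded sets of desired states.

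**Keywords:** $p$-Laplacian, optimal control, finite element method, a priori error estimates, nonlinear feedback

**MSC 2020:** 49M25, 65N15, 65N30, 35J92

## 1 Introduction

Given $\alpha>0$, $u_d\in L^2(\Omega)$, and real numbers $q_a<q_b$ with $q_a\le0\le q_b$, we are concerned with the finite element approximation of the problem

$$\text{Minimize}\quad J(q,u):=\frac12\|u-u_d\|_2^2+\frac\alpha2\|q\|_2^2\tag{1.1a}$$

subject to

$$-\operatorname{div}\boldsymbol S(\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1b}$$

$$q_a\le q\le q_b\quad\text{a.e. in }\Omega.\tag{1.1c}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex domain. The field $\boldsymbol S$ derives from a radial potential with $(p,\varepsilon)$-structure, where $p>2$ and $\varepsilon\in[0,1]$; see Assumption 2.1. The model cases are

$$\boldsymbol S(\nabla u)=|\nabla u|^{p-2}\nabla u\qquad\text{and}\qquad\boldsymbol S(\nabla u)=(\varepsilon^2+|\nabla u|^2)^{\frac{p-2}2}\nabla u.\tag{1.2}$$

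The finite element error for (1.1b) is usually measured in a quasi-norm; see [2, 10, 11]. Optimality conditions for the control of quasilinear equations are studied in [4]. Error estimates based on adjoint states and second-order conditions are available for uniformly elliptic equations whose coefficient depends on the state [5, 7].

The closest earlier work, and to our knowledge the only a priori error analysis of (1.1), is due to Hirn and Wollner [14], who adapt a technique from [16]. Let $\bar J$ and $\bar J_h$ denote the continuous and the discrete optimal cost. For $p>2$, Theorems 7.7.2 and 7.7.3 of [14] give

$$|\bar J-\bar J_h|\le c\,h^{2/p}\qquad\text{and}\qquad|\bar J-\bar J_h|\le c\,h^{1/(p-1)}$$

for the variational discretization [13] and for piecewise constant controls, respectively. Both orders tend to zero as $p\to\infty$. Both theorems also assume a $W^{2,2}$-bound for the states of all admissible controls. For the $p$-Laplacian with $p>2$, this assumption fails (Remark 7.5).

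We prove, for both discretizations and without such an assumption, that

$$|\bar J-\bar J_h|\le c\begin{cases}h&\text{if }2<p\le4\text{ and }q_a<0<q_b,\\ h\,(1+|\log h|)^{\frac p{p-d}}&\text{if }p>d.\end{cases}\tag{1.3}$$

This is Theorem 7.2. The constant is independent of $\varepsilon$, and the meshes need not be quasi-uniform. Under an additional quadratic growth condition, the optimal controls converge at half the rate (Corollary 7.3). Proposition 7.4 shows that an estimate which, like (1.3), is uniform over bounded sets of desired states cannot have an order above $1+\frac3{2p-3}$. Hence one is the largest order that such an estimate can have for all $p$.

Estimate (1.3) covers every $p>2$, unless $d=3$, $p\le3$, and one of the control bounds is zero. We do not treat that case, nor the non-radial fields admitted in [14], nor $p\le2$, where the estimates of [14] are already of first order. We do not claim that (1.3) is sharp for a fixed $p$.

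In [14], the continuous and the discrete state are compared for the same control. We change the control instead. Given a state of one problem, we steer the other problem toward it by a monotone feedback law, and we show that this raises the control cost by at most $O(h)$. For large $p$ the feedback is exponential. It generates a weight in the error estimate that is small where the new control is small, and this weight compensates for the degeneracy of the equation. No adjoint state is used.

Several ingredients have classical origins. The linear feedback is modeled on the resolvent of a monotone operator, which does not increase the norm of the operator's value [3]. It also resembles nudging in data assimilation [1]. Our weighted second-order estimate is in the spirit of [6, 8] and rests on an integral identity of the type found in [12, Section 3.1]. Nonlinear test functions are handled by superapproximation, as in [15].

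The paper is organized as follows. Section 2 collects properties of $\boldsymbol S$ and proves the weighted second-order estimate. Sections 3 and 4 introduce the continuous and the discrete control problem. The feedback coupling is constructed in Section 5 and estimated in Section 6. Section 7 contains the main results.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\operatorname{osc}_Kv:=\max_Kv-\min_Kv$. Balls are denoted by $\mathbb B_r(x)$. We set

$$Q:=\max\{-q_a,q_b\},\qquad Ps:=\min\{q_b,\max\{q_a,s\}\},\qquad\ell_h:=1+|\log h|.$$

The generic constants $c,C>0$, and those hidden in $\lesssim$ and $\sim$, depend only on $d,p,q_a,q_b$, an upper bound for $\operatorname{diam}\Omega$, and the constants $C_0,C_1,\kappa_0$ introduced below. They never depend on $h$, $\varepsilon$, or the controls.

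### 2.2 Properties of the nonlinear operator

The following assumption is in force throughout.

**Assumption 2.1 (Nonlinear operator).** Let $p>2$ and $\varepsilon\in[0,1]$. We have $\boldsymbol S(\xi)=a(|\xi|)\xi$ with $a(r)=\Phi'(r)/r$, where $\Phi\in C^1([0,\infty))\cap C^2((0,\infty))$ satisfies $\Phi(0)=\Phi'(0)=0$ and, for some $C_0,C_1>0$,

$$C_0(\varepsilon+r)^{p-2}\le\Phi''(r)\le C_1(\varepsilon+r)^{p-2}\qquad\forall r>0.$$

Both fields in (1.2) are of this form. We put $a(0):=\varepsilon^{p-2}$ and $\theta(r):=ra'(r)/a(r)$. Then

$$a(r)\sim(\varepsilon+r)^{p-2},\qquad1+\theta(r)=\frac{r\Phi''(r)}{\Phi'(r)}\sim1.\tag{2.1}$$

Further, let

$$\boldsymbol F(\xi):=a(|\xi|)^{1/2}\xi,\qquad D(\xi,\eta):=a(|\xi|)|\xi-\eta|^2+|\xi-\eta|^p.$$

Since $D(\xi,\eta)\sim(\varepsilon+|\xi|+|\eta|)^{p-2}|\xi-\eta|^2$, the standard equivalences from [9] take the following form.

**Lemma 2.2.** *For all $\xi,\eta\in\mathbb R^d$,*

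$$(\boldsymbol S(\xi)-\boldsymbol S(\eta))\cdot(\xi-\eta)\sim|\boldsymbol S(\xi)-\boldsymbol S(\eta)|\,|\xi-\eta|\sim|\boldsymbol F(\xi)-\boldsymbol F(\eta)|^2\sim D(\xi,\eta).$$

By Young's inequality, it follows for every $\delta>0$ that

$$|\boldsymbol S(\xi)-\boldsymbol S(\eta)|\,|\xi-\eta'|\le\delta D(\xi,\eta)+c(\delta)D(\xi,\eta').\tag{2.2}$$

We also regard the coefficient as a function of the flux, $a(|\xi|)=\hat a(|\boldsymbol S(\xi)|)$. By (2.1), the quotient $s\hat a'(s)/\hat a(s)=\theta/(1+\theta)$ is bounded. For $\mu>0$ and $k\in\{\frac12,1\}$, the map $\tau\mapsto(\hat a(|\tau|)+\mu)^{-k}\tau$ is therefore Lipschitz continuous on $\mathbb R^d$, with

$$\big|\nabla_\tau\big[(\hat a(|\tau|)+\mu)^{-k}\tau\big]\big|\lesssim(\hat a(|\tau|)+\mu)^{-k}\qquad(\tau\ne0).\tag{2.3}$$

### 2.3 Regularity of the state

Let $\mathcal Q_{\rm ad}$ be the set of all $q\in L^2(\Omega)$ satisfying (1.1c). For $q\in\mathcal Q_{\rm ad}$, we denote by $u(q)\in W_0^{1,p}(\Omega)$ the unique solution of

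$$(\boldsymbol S(\nabla u),\nabla\varphi)=(q,\varphi)\qquad\forall\varphi\in W_0^{1,p}(\Omega).\tag{2.4}$$

We use two published results, whose structural hypotheses follow from (2.1).

- By [18, Theorem 1], a bounded weak solution $v$ of $-\operatorname{div}\boldsymbol S(\nabla v)=f\in L^\infty$ in $\mathbb B_1(0)$ is of class $C^1$. Moreover, $|\nabla v(0)|$ is bounded in terms of $d,p,C_0,C_1,\|v\|_\infty$, and $\|f\|_\infty$.
- By [6, Theorem 2.3], the solution of (1.1b) on a bounded convex domain with right-hand side in $L^2(\Omega)$ satisfies $\boldsymbol S(\nabla u)\in W^{1,2}(\Omega)^d$.

**Lemma 2.3.** *For $q\in\mathcal Q_{\rm ad}$, the state $u=u(q)$ satisfies $u\in C^1(\Omega)$, $\boldsymbol S(\nabla u)\in W^{1,2}(\Omega)^d$, and $\|\nabla u\|_\infty\lesssim1$.*

*Proof.* Let $y\in\partial\Omega$, and let $\nu$ be the inner unit normal of a supporting hyperplane at $y$. Define $\beta$ by $\beta(0)=0$ and $\Phi'(\beta'(s))=Q(\operatorname{diam}\Omega-s)$. Then $b(x):=\beta((x-y)\cdot\nu)$ is nonnegative in $\Omega$, has $|\nabla b|\lesssim1$, and solves $-\operatorname{div}\boldsymbol S(\nabla b)=Q$. The comparison principle gives $|u|\le b$. Hence $|u(x)|\lesssim r:=\operatorname{dist}(x,\partial\Omega)$.

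The first quoted result, applied to $u(x+r\,\cdot)/r$, gives $u\in C^1(\Omega)$ and the gradient bound. The second gives the remaining assertion. $\square$

The next estimate takes the place of a $W^{2,2}$-bound.

**Lemma 2.4 (Weighted second-order estimate).** *Let $\Omega$ be a convex polytope and $q\in\mathcal Q_{\rm ad}$. Set $u=u(q)$, $\sigma=\boldsymbol S(\nabla u)$, and $A=a(|\nabla u|)$. Let $\omega,\mu,f$ be Lipschitz functions on $\overline\Omega$ with $\omega,\mu>0$ and $f|_{\partial\Omega}=0$. With $B:=A+\mu$ and $G:=\omega/B$, we have*

$$\int_\Omega G|\nabla\sigma|^2\lesssim\int_\Omega G|q-f|^2+\int_\Omega G|\sigma||\nabla f|+\int_\Omega G|\sigma|^2\Big(\frac{|\nabla\omega|}\omega+\frac{|\nabla\mu|}B\Big)^2.\tag{2.5}$$

*Proof.* By (2.3) and Lemma 2.3, the field $Z:=G\sigma$ is bounded and belongs to $W^{1,2}(\Omega)^d$. We claim that

$$\int_\Omega\operatorname{tr}(\nabla\sigma\,\nabla Z)=\int_\Omega\operatorname{div}\sigma\,\operatorname{div}Z.\tag{2.6}$$

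The faces of $\Omega$ of dimension at most $d-2$ have zero $W^{1,2}$-capacity. So there are Lipschitz functions $0\le\chi_k\le1$ that vanish near these faces and tend to $1$ in $W^{1,2}(\Omega)$. Since $Z$ is bounded, $\chi_kZ\to Z$ in $W^{1,2}(\Omega)^d$. By a partition of unity, it suffices to prove (2.6) with $\chi Z$ in place of $Z$, where $\chi$ is Lipschitz and compactly supported in a ball whose intersection with $\Omega$ is the whole ball or a half ball.

For a whole ball, approximate $\chi Z$ by test functions and integrate by parts twice. For a half ball, extend $u,q$ oddly and $\omega,\mu,\chi$ evenly across the flat boundary. As $\boldsymbol S$ is radial, the extension of $u$ solves the equation in the ball and is therefore $C^1$. The extended flux is thus continuous and belongs to $W^{1,2}$, and the identity holds on the ball. Both integrands are even, so it holds on the half ball. This proves (2.6).

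On $\{\nabla u=0\}$, both $\nabla\sigma$ and $\nabla Z$ vanish almost everywhere. On the open set $\{\nabla u\ne0\}$, we have $\nabla u=\boldsymbol S^{-1}(\sigma)\in W^{1,2}_{\rm loc}$. There we put $H=\nabla^2u$, $n=\nabla u/|\nabla u|$, $g=A/B\in(0,1)$, and

$$\Lambda_1=I+\theta(|\nabla u|)\,n\otimes n,\qquad\Lambda_2=gI+(1-g)\Lambda_1.$$

The chain rule yields

$$\nabla\sigma=A\Lambda_1H,\qquad\nabla Z=G(A\Lambda_2H+\Xi),\qquad\Xi:=\sigma\otimes\Big(\frac{\nabla\omega}\omega-\frac{\nabla\mu}B\Big).$$

By (2.1), the eigenvalues of the symmetric matrices $\Lambda_i$ are comparable to $1$. Since $H$ is symmetric,

$$\operatorname{tr}(\Lambda_1H\Lambda_2H)=|\Lambda_2^{1/2}H\Lambda_1^{1/2}|^2\sim|H|^2.$$

Therefore

$$\operatorname{tr}(\nabla\sigma\,\nabla Z)\ge cG|\nabla\sigma|^2-CG|\Xi|^2,\qquad|\nabla Z|\lesssim G(|\nabla\sigma|+|\Xi|).$$

The right-hand side of (2.6) equals $-(q-f,\operatorname{div}Z)+(\nabla f,Z)$. Young's inequality now gives (2.5). $\square$

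## 3 Optimal control problem

The precise form of (1.1) is

$$\bar J:=\min_{q\in\mathcal Q_{\rm ad}}J(q,u(q)).\tag{P}$$

The minimum is attained [14, Theorem 7.3.3]. Testing with the difference of two states gives

$$\|\nabla u(q_1)-\nabla u(q_2)\|_p\lesssim\|q_1-q_2\|_2^{1/(p-1)}.\tag{3.1}$$

Control costs will be compared by means of the following identity.

**Lemma 3.1.** *Let $\zeta\in L^2(\Omega)$, $\tilde q=P\zeta$, and $\hat q\in\mathcal Q_{\rm ad}$. Then*

$$\tfrac12\|\tilde q\|_2^2-\tfrac12\|\hat q\|_2^2+N=(\zeta,\tilde q-\hat q),\qquad N:=\int_\Omega\Big(\tfrac12|\tilde q-\hat q|^2+|\zeta-\tilde q|\,|\tilde q-\hat q|\Big).\tag{3.2}$$

*Proof.* Write $\zeta=\tilde q+(\zeta-\tilde q)$ on the right-hand side, and note that $(\zeta-\tilde q)(\tilde q-\hat q)\ge0$ pointwise. $\square$

As a first application of feedback, we replace an arbitrary control by a slowly varying one.

**Lemma 3.2.** *For $\lambda,\tau>0$ and $\hat q\in\mathcal Q_{\rm ad}$, there is a Lipschitz continuous $q\in\mathcal Q_{\rm ad}$ with*

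$$\|q\|_2\le\|\hat q\|_2,\qquad\|u(q)-u(\hat q)\|_\infty\le\tau\operatorname{arsinh}(Q/\lambda),\qquad|\nabla q|\le c_*\frac{\lambda+|q|}\tau.$$

*The constant $c_*$ is independent of $\lambda$, $\tau$, and $\hat q$.*

*Proof.* Let $\hat u=u(\hat q)$, and let $\Gamma$ be a primitive of the bounded nondecreasing function $s\mapsto P(\lambda\sinh(s/\tau))$. Let $u$ minimize the convex coercive functional $\int_\Omega\big(\Phi(|\nabla v|)+\Gamma(\hat u-v)\big)$ over $v\in W_0^{1,p}(\Omega)$. Set

$$e=\hat u-u,\qquad\zeta=\lambda\sinh(e/\tau),\qquad q=P\zeta.$$

Then $u=u(q)$, and $\|\nabla e\|_\infty\lesssim1$ by Lemma 2.3. Monotonicity gives

$$(\zeta,q-\hat q)=-(\boldsymbol S(\nabla\hat u)-\boldsymbol S(\nabla u),\nabla\zeta)\le0,$$

so the first assertion follows from (3.2).

Let $k=\tau\operatorname{arsinh}(Q/\lambda)$. On $\{e>k\}$ we have $q=q_b\ge\hat q$. Testing the difference of the two equations with $(e-k)_+$ shows $e\le k$. In the same way, $e\ge-k$.

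Finally, $\nabla q=0$ where $\zeta\notin[q_a,q_b]$. Elsewhere $q=\zeta$, and hence $\lambda\cosh(e/\tau)\le\lambda+|q|$. This gives the last assertion. $\square$

## 4 Finite element discretization

Let $\mathbb T_h$ be a conforming simplicial triangulation of an open convex polytope $\Omega_h\subset\Omega$. We denote by $h_K$ the diameter of a cell $K$, by $\rho_K$ the diameter of its inscribed ball, and we set $h:=\max_Kh_K\le1$. We assume

$$h_K\le\kappa_0\rho_K\quad\forall K\in\mathbb T_h,\qquad\operatorname{dist}(x,\partial\Omega)\le\kappa_0h\quad\forall x\in\Omega\setminus\Omega_h.\tag{4.1}$$

This includes the two situations considered in [14]: polytopes $\Omega=\Omega_h$, and polygons inscribed in a smooth convex planar domain.

Let $\mathcal V_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. For $q\in\mathcal Q_{\rm ad}$, the discrete state $u_h(q)\in\mathcal V_h$ is defined by

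$$(\boldsymbol S(\nabla u_h),\nabla\varphi_h)=(q,\varphi_h)\qquad\forall\varphi_h\in\mathcal V_h.\tag{4.2}$$

It satisfies the analog of (3.1). In particular, all continuous and discrete states are uniformly bounded in $W_0^{1,p}(\Omega)$.

Let $\mathcal Q^0_{h,\rm ad}$ consist of the admissible controls that are constant on each cell and vanish outside $\Omega_h$. The discrete problem reads

$$\bar J_h:=\min_{q_h\in\mathcal Q_{h,\rm ad}}J(q_h,u_h(q_h)),\tag{P$_h$}$$

where either $\mathcal Q_{h,\rm ad}=\mathcal Q_{\rm ad}$ (variational discretization) or $\mathcal Q_{h,\rm ad}=\mathcal Q^0_{h,\rm ad}$ (piecewise constant controls). The minimum is attained [14, Lemma 7.4.5].

*From here to the end of Section 6, we assume $\Omega=\Omega_h$.* The general case is reduced to this one in Section 7.

We denote by $\Pi_h$ the $L^2$-projection onto cellwise constants, by $i_h$ the Lagrange interpolation, and by $s_h:W_0^{1,p}(\Omega)\to\mathcal V_h$ the Scott–Zhang operator [17]. Let $S_K$ be the patch of cells touching $K$. These patches have bounded overlap and satisfy Poincaré's inequality with a constant $\lesssim h_K$. For $u=u(q)$, Lemma 2.3 implies

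$$\|\nabla s_hu\|_\infty\lesssim1,\qquad\|u-s_hu\|_\infty\lesssim h.\tag{4.3}$$

The interpolation estimate of [10] (see also [14, (7.42)]), Lemma 2.2, and the surjectivity of $\boldsymbol F$ give

$$\int_KD(\nabla u,\nabla s_hu)\lesssim\inf_{\xi\in\mathbb R^d}\int_{S_K}|\boldsymbol F(\nabla u)-\xi|^2.\tag{4.4}$$

We also need to bound the oscillation of a discrete state on a single cell.

**Lemma 4.1.** *Let $p>d$, $u=u(q)$, and $u_h=u_h(q')$ with $q,q'\in\mathcal Q_{\rm ad}$. For all $K\in\mathbb T_h$ and $r\ge h$,*

$$\operatorname{osc}_Ku_h\lesssim(h/r)^{1-d/p}\big(r+\|u-u_h\|_\infty\big).$$

*Proof.* Set $\varrho=r+\|u-u_h\|_\infty$, fix $x_0\in K$, and write $\mathbb B_s=\mathbb B_s(x_0)$. Let $k=u(x_0)$ if $\mathbb B_{2r}\subset\Omega$, and $k=0$ otherwise. By Lemma 2.3, $|u_h-k|\lesssim\varrho$ on $\mathbb B_{3r}\cap\Omega$.

Take a cutoff function $0\le\chi\le1$ with $\chi=1$ on $\mathbb B_r$, $\chi=0$ outside $\mathbb B_{2r}$, and $|\nabla\chi|\le1/r$. Then $\varphi_h:=i_h(\chi^p(u_h-k))\in\mathcal V_h$. On a cell $T$, put $\chi_T=\max_T\chi$. Since $|\chi^p-\chi_T^p|\le p\chi_T^{p-1}h_T/r$ on $T$, an inverse estimate gives

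$$|\nabla\varphi_h-\chi_T^p\nabla u_h|\lesssim\chi_T^{p-1}\varrho/r\quad\text{on }T.$$

Testing (4.2) with $\varphi_h$, we find

$$\sum_T\int_T\chi_T^p|\nabla u_h|^p\lesssim\frac\varrho r\sum_T\int_T\chi_T^{p-1}\big(1+|\nabla u_h|^{p-1}\big)+\varrho\,|\mathbb B_{3r}\cap\Omega|.$$

We have $\varrho\ge r$, $|\mathbb B_{3r}\cap\Omega|\lesssim\min\{r^d,r^{d-1}\}$, and $\chi_K=1$. Young's inequality therefore yields $\int_K|\nabla u_h|^p\lesssim r^{d-p}\varrho^p$. As $\nabla u_h$ is constant on $K$, this implies $\operatorname{osc}_Ku_h\lesssim(h_K/r)^{1-d/p}\varrho$. $\square$

## 5 Feedback coupling of continuous and discrete states

Let $M\ge1$ be a parameter. Until it is fixed after Proposition 6.3, all constants are independent of $M$. For $w\in\mathcal V_h$, we use one of two choices of a profile $\psi$ and a scale $t$:

- **(L)** $\psi(s)=s$ and $t=Mh$. This choice is used only for $p\le4$.
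- **(E)** $\psi(s)=h^p\sinh s$ and $t=M\max\{h,\max_K\operatorname{osc}_Kw\}$.

In both cases $h/t\le1/M$. We define

$$\zeta:=i_h\psi(w/t)\in\mathcal V_h,\qquad\tilde q:=P\zeta,\qquad\omega:=\psi'(w/t).$$

Given $\hat q\in\mathcal Q_{\rm ad}$, we look for $w\in\mathcal V_h$ that solves one of the systems

$$q=\hat q,\qquad q_h=\Pi_h\tilde q,\qquad w=s_hu(q)-u_h(q_h),\tag{5.1a}$$

$$q=\tilde q,\qquad q_h=\hat q,\qquad w=u_h(q_h)-s_hu(q).\tag{5.1b}$$

In (5.1a) a discrete state follows a given continuous one, and in (5.1b) the roles are exchanged. When (5.1a) is combined with (E), we require in addition that $\hat q$ is Lipschitz with

$$|\nabla\hat q|\le c_*\frac{h^p+|\hat q|}{Mh}.\tag{5.2}$$

This will be arranged by Lemma 3.2.

**Lemma 5.1.** *Each of the systems (5.1a) and (5.1b) has a solution.*

*Proof.* The scale $t\ge Mh$ depends continuously on $w$. By (3.1) and its discrete analog, the right-hand side of the equation for $w$ is a continuous map of $\mathcal V_h$ into a bounded subset of $\mathcal V_h$. Brouwer's fixed point theorem applies. $\square$

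We fix a solution, write $u=u(q)$ and $u_h=u_h(q_h)$, and define $N$ by (3.2). We also set

$$m:=1\quad\text{in case (L)},\qquad m:=h^p+|q|+|\tilde q|\quad\text{in case (E)}.$$

The functions $\omega$ and $m$ are positive and Lipschitz on $\overline\Omega$, and $m\lesssim1$.

**Lemma 5.2.** *If $M$ is sufficiently large, then almost everywhere*

$$\Big|\nabla\zeta-\frac\omega t\nabla w\Big|\lesssim\frac{\omega|\nabla w|}{Mt},\qquad|\nabla\omega|\le\frac{\omega|\nabla w|}t,\tag{5.3}$$

$$|\nabla\tilde q|\lesssim\frac{m|\nabla w|}t,\qquad|\nabla m|\lesssim m\Big(\frac{|\nabla w|}t+\frac1{Mh}\Big).\tag{5.4}$$

*Moreover,*

$$\int_\Omega\frac\omega m|q-\tilde q|^2\lesssim N,\tag{5.5}$$

$$\sup_{S_K}\omega\lesssim\inf_{S_K}\omega,\qquad\sup_{S_K}m\lesssim\inf_{S_K}m\qquad\forall K\in\mathbb T_h.\tag{5.6}$$

*Proof.* In both systems, $|q-\tilde q|\le|\hat q-\tilde q|$. In case (L) we have $\zeta=w/t$ and $\omega=m=1$, so all assertions are immediate.

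Consider case (E). Here $|\psi''|\le\psi'\le h^p+|\psi|$, which gives the second estimate in (5.3). By the choice of $t$ and by (4.1),

$$\lambda_K:=\frac{\operatorname{osc}_Kw}t\le\frac1M,\qquad\lambda_K\sim\frac{h_K|\nabla w|}t\quad\text{on }K.$$

Fix $x\in K$. By Taylor's formula, the affine function

$$y\mapsto\zeta(y)-\psi(w(x)/t)-\omega(x)\frac{w(y)-w(x)}t$$

is bounded by $C\omega(x)\lambda_K^2$ at the vertices of $K$, and hence on $K$. An inverse estimate gives the first part of (5.3). Taking $y=x$ gives $|\zeta-\psi(w/t)|\le\omega/2$ for large $M$. Consequently,

$$\omega\le2(h^p+|\zeta|)\le2(m+|\zeta-\tilde q|).\tag{5.7}$$

Where $\zeta\ne\tilde q$, we have $\nabla\tilde q=0$. Elsewhere $\omega\le2m$ and $|\nabla\tilde q|\le|\nabla\zeta|$. This proves the first part of (5.4). The second part follows from the first and, for (5.1a), from (5.2).

Estimate (5.5) follows from (5.7) and $|q-\tilde q|\le m$. Finally, (5.3) and (5.4) show that $\log\omega$ and $\log m$ oscillate by at most $C/M$ on each cell. This implies (5.6). $\square$

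## 6 FE approximation of the coupled equations

We keep the setting of Section 5, with $M$ sufficiently large. The weighted discretization and interpolation errors are

$$E:=\frac1t\int_\Omega\omega D(\nabla u,\nabla u_h),\qquad R:=\frac1t\int_\Omega\omega D(\nabla u,\nabla s_hu),\qquad W:=E+R.$$

With $\sigma=\boldsymbol S(\nabla u)$ and $A=a(|\nabla u|)$, the triangle inequality gives

$$\int_\Omega\omega\big(A|\nabla w|^2+|\nabla w|^p\big)\lesssim tW.\tag{6.1}$$

We cut off the degeneracy at the level $hm$ and set

$$B:=A+hm,\qquad G:=\frac\omega B,\qquad X:=\int_\Omega G|\nabla\sigma|^2,\qquad Y:=\int_\Omega Gm^2B^{\frac2{p-2}}.$$

All these integrals are finite. By (2.1) and Lemma 2.3,

$$|\nabla u|^2\lesssim B^{\frac2{p-2}}\lesssim1.\tag{6.2}$$

In case (E), we also use $v:=\exp(|w|/(pt))-1\in W_0^{1,p}(\Omega)$. Since $\omega=h^p\cosh(w/t)$, we obtain from (6.1) that

$$\omega\sim h^p(1+v)^p,\qquad h^p\|\nabla v\|_p^p\lesssim t^{-p}\int_\Omega\omega|\nabla w|^p\lesssim t^{1-p}W.\tag{6.3}$$

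The first lemma bounds the regularity of $u$ in terms of the quantities $N$ and $W$, which the feedback will control.

**Lemma 6.1.** *For sufficiently large $M$,*

$$X+Y\lesssim1+\frac Nh+\frac Wt.$$

*Proof.* We apply Lemma 2.4 with $\mu=hm$ and $f=\tilde q$. Note that $\tilde q$ vanishes on $\partial\Omega$, because $P0=0$. Since $G\le\omega/(hm)$, estimate (5.5) gives

$$\int_\Omega G|q-\tilde q|^2\lesssim\frac Nh.\tag{6.4}$$

Next, $|\sigma|=A|\nabla u|$ and $GA\le\omega$. Hence (5.4), (6.1), and (6.2) yield

$$\int_\Omega G|\sigma||\nabla\tilde q|\lesssim\frac1t\int_\Omega(\omega A)^{1/2}|\nabla w|\;G^{1/2}m|\nabla u|\lesssim\Big(\frac{WY}t\Big)^{1/2}.$$

For the last term in (2.5), we use

$$\frac{|\nabla\omega|}\omega+\frac{h|\nabla m|}B\lesssim\frac{|\nabla w|}t+\frac m{MB},\qquad G|\sigma|^2\lesssim\omega A,\qquad\frac{|\sigma|}B\le|\nabla u|.$$

This term is therefore $\lesssim W/t+Y/M^2$. Altogether,

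$$X\lesssim\frac Nh+\frac Wt+\Big(\frac{WY}t\Big)^{1/2}+\frac Y{M^2}.\tag{6.5}$$

In case (L) we have $p\le4$, so $Y=\int_\Omega B^{\frac{4-p}{p-2}}\lesssim1$. The assertion follows.

In case (E) we use $m\le h^p+2|q|+|q-\tilde q|$, $|q|=|\operatorname{div}\sigma|\lesssim|\nabla\sigma|$, and $G\le\omega h^{-p-1}$. Together with (6.2) and (6.4), these give

$$Y\lesssim\int_\Omega Gm^2\lesssim X+\frac Nh+h^{p-1}\int_\Omega\omega.$$

By (6.3) and Poincaré's inequality,

$$h^{p-1}\int_\Omega\omega\lesssim1+(h/t)^{p-1}W\le1+\frac Wt.$$

Thus $X+Y$ is bounded by a constant times the sum of $1$ and the right-hand side of (6.5). For large $M$, Young's inequality lets us absorb the terms containing $Y$. $\square$

The second lemma estimates the interpolation error and the error caused by averaging the control.

**Lemma 6.2.** *With $\Theta:=|(\zeta,\tilde q-\Pi_h\tilde q)|$, we have*

$$R+\Theta\lesssim\frac{h^2}t(X+Y)+\frac htW.$$

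*Proof.* For $K\in\mathbb T_h$, let $\mu_K=h\min_Km$ and $\boldsymbol F_K=(A+\mu_K)^{-1/2}\sigma$. By (5.6), $A+\mu_K\sim B$ on $S_K$. Hence (2.3) gives $|\nabla\boldsymbol F_K|^2\lesssim|\nabla\sigma|^2/B$ there. Since $1-\sqrt s\le1-s$ for $s\in[0,1]$, we also have

$$|\boldsymbol F(\nabla u)-\boldsymbol F_K|^2\le A|\nabla u|^2\Big(\frac{\mu_K}{A+\mu_K}\Big)^2\lesssim\frac{h^2m^2|\nabla u|^2}B\quad\text{on }S_K.$$

In (4.4) we choose $\xi$ as the mean value of $\boldsymbol F_K$ over $S_K$. Poincaré's inequality and (5.6) yield

$$\int_K\omega D(\nabla u,\nabla s_hu)\lesssim h^2\int_{S_K}G\big(|\nabla\sigma|^2+m^2|\nabla u|^2\big).$$

Summation and (6.2) give $R\lesssim\frac{h^2}t(X+Y)$.

By (5.3), (5.4), and (5.6),

$$\Theta=|(\zeta-\Pi_h\zeta,\tilde q-\Pi_h\tilde q)|\lesssim\frac h{t^2}\int_\Omega\omega\,hm|\nabla w|^2.$$

At points where $hm>\max\{A,|\nabla w|^{p-2}\}$, we have $B\le2hm$ and $|\nabla w|^2\le B^{2/(p-2)}$. Therefore, at almost every point,

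$$hm|\nabla w|^2\le A|\nabla w|^2+|\nabla w|^p+2h^2m^2B^{\frac2{p-2}-1}.$$

With (6.1), we conclude $\Theta\lesssim\frac htW+\frac{h^3}{t^2}Y$. Since $h\le t$, the lemma follows. $\square$

We can now compare the cost of the feedback control with that of the given control.

**Proposition 6.3.** *There is a choice of $M$, depending only on the quantities listed in Section 2.1, such that*

$$\|\tilde q\|_2^2+c(N+W)\le\|\hat q\|_2^2+Ch.\tag{6.6}$$

*Proof.* The function $\zeta$ is an admissible test function in both (2.4) and (4.2). With $\Sigma:=\boldsymbol S(\nabla u)-\boldsymbol S(\nabla u_h)$, we get

$$(\zeta,\tilde q-\hat q)=\begin{cases}-(\Sigma,\nabla\zeta)+(\zeta,\tilde q-\Pi_h\tilde q)&\text{for (5.1a)},\\ \phantom-(\Sigma,\nabla\zeta)&\text{for (5.1b)}.\end{cases}$$

Taking into account the sign of $w$ in the two systems, we infer from (5.3) in both cases that

$$(\zeta,\tilde q-\hat q)\le-\frac1t\int_\Omega\omega\,\Sigma\cdot\nabla(s_hu-u_h)+\frac C{Mt}\int_\Omega\omega|\Sigma|\,|\nabla(s_hu-u_h)|+\Theta.$$

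We split $s_hu-u_h=(u-u_h)+(s_hu-u)$ and apply Lemma 2.2 and (2.2). For large $M$, the right-hand side is then at most $-cE+CR+\Theta$. Lemmas 3.1, 6.2, and 6.1 and the inequality $h/t\le1/M$ now give

$$\tfrac12\|\tilde q\|_2^2-\tfrac12\|\hat q\|_2^2+N+cW\le C(R+\Theta)\le\frac CM(h+N+W).$$

For large $M$, the terms $N$ and $W$ on the right are absorbed. $\square$

From now on $M$ is fixed. It remains to show that the two states are close.

**Lemma 6.4.**

(i) *In case (E) with $p>d$, we have $\|u-u_h\|_\infty\lesssim h\,\ell_h^{p/(p-d)}$.*

(ii) *In case (L) with $q_a<0<q_b$, we have $\|u-u_h\|_2^2\lesssim h^2+h(N+W)$.*

*Proof.* (i) By (6.6), $W\lesssim1$. Since $p>d$ and $t\ge h$, estimate (6.3) gives

$$\|v\|_\infty\lesssim\|\nabla v\|_p\lesssim h^{-2}.$$

Thus $\|w\|_\infty\lesssim t\ell_h$. With $r:=t\ell_h\ge h$, it follows from (4.3) that $\|u-u_h\|_\infty\lesssim r$.

Let $\gamma=1-d/p$. The definition of $t$, (4.3), and Lemma 4.1 yield

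$$t\lesssim h+\max_K\operatorname{osc}_Ku_h\lesssim h^\gamma r^{1-\gamma}.$$

Multiplying by $\ell_h$, we obtain $r\lesssim\ell_hh^\gamma r^{1-\gamma}$. This means $r\lesssim h\ell_h^{1/\gamma}$, as claimed.

(ii) Let $k=\min\{|w|,1\}$, $\varphi=kw$, and $I=\int_\Omega k|w|$. Recall that $\zeta=w/t$, so $\tilde q\varphi\ge0$. On $\{|w|\ge2Qt\}$ we have

$$\tilde q\varphi\ge\min\{-q_a,q_b\}\,k|w|,\qquad|\varphi|\le|w|\le2t|\zeta-\tilde q|.$$

On the complement, $|\varphi|\lesssim t^2$. Testing (2.4) with $\varphi$, we therefore find

$$I\lesssim t^2+(\tilde q,\varphi)=t^2+(\sigma,\nabla\varphi)+(\tilde q-q,\varphi)\lesssim t^2+|(\sigma,\nabla\varphi)|+tN.$$

Moreover, $|\sigma|\lesssim A^{1/2}$, $|\nabla\varphi|\le2k|\nabla w|$, and $k^2\le k|w|$. By (6.1), this gives $|(\sigma,\nabla\varphi)|\lesssim(tW)^{1/2}I^{1/2}$. Hence $I\lesssim t^2+t(N+W)$.

Finally, $w^2\le k|w|+|w|^p$, and $\|w\|_p^p\lesssim tW$ by Poincaré's inequality and (6.1). The assertion follows from $t=Mh$ and (4.3). $\square$

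## 7 Convergence of the approximation of the optimal control problem

We return to a general bounded convex domain with meshes satisfying (4.1). Constants may now also depend on $\alpha$ and on an upper bound for $\|u_d\|_2$. We consider two situations, each with its own rate $\eta_h$:

- **(A)** $2<p\le4$ and $q_a<0<q_b$. We set $\eta_h:=h$.
- **(B)** $p>d$ and $q_a\le0\le q_b$. We set $\eta_h:=h\,(1+|\log h|)^{p/(p-d)}$.

In either situation, every admissible pair of one problem has a counterpart of almost no greater cost in the other.

**Proposition 7.1.** *Assume (A) or (B), and let $\hat q\in\mathcal Q_{\rm ad}$. Then there are $q_h\in\mathcal Q^0_{h,\rm ad}$ and $q\in\mathcal Q_{\rm ad}$ with*

$$J(q_h,u_h(q_h))\le J(\hat q,u(\hat q))+C\eta_h,\tag{7.1}$$

$$J(q,u(q))+c\|q-\hat q\|_2^2\le J(\hat q,u_h(\hat q))+C\eta_h.\tag{7.2}$$

*Proof.* All states are uniformly bounded in $L^2(\Omega)$. The tracking terms of two states $v_1,v_2$ therefore differ by at most $C\|v_1-v_2\|_2$.

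First let $\Omega=\Omega_h$. We take $q_h$ from (5.1a) to prove (7.1), and $q$ from (5.1b) to prove (7.2). Note that $\Pi_h\tilde q\in\mathcal Q^0_{h,\rm ad}$ and $\|\Pi_h\tilde q\|_2\le\|\tilde q\|_2$. Let $J_{\rm old}$ be the cost of the given pair and $J_{\rm new}$ that of the pair produced by the feedback. Proposition 6.3 gives

$$J_{\rm new}+c(N+W)\le J_{\rm old}+Ch+C\|u-u_h\|_2.$$

Under (A) we use (L). By Lemma 6.4(ii) and Young's inequality, the last term is at most $Ch+\frac c2(N+W)$.

Under (B) we use (E), and the last term is at most $C\eta_h$ by Lemma 6.4(i). For (5.1a), we must first ensure (5.2). To this end, we replace $\hat q$ by the control from Lemma 3.2 with $\lambda=h^p$ and $\tau=Mh$. This raises $J(\hat q,u(\hat q))$ by at most $Ch\ell_h\le C\eta_h$.

Since $N\ge\frac12\|\tilde q-\hat q\|_2^2$, both (7.1) and (7.2) follow.

Now let $\Omega_h\ne\Omega$. For $q\in\mathcal Q_{\rm ad}$, let $u^h(q)$ be the exact solution of the state equation on $\Omega_h$, extended by zero. By Lemma 2.3 and (4.1), $|u(q)|\le Ch$ on $\overline\Omega\setminus\Omega_h$. The comparison principle on $\Omega_h$ gives

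$$\|u(q)-u^h(q)\|_\infty\le Ch.$$

Hence replacing $u(q)$ by $u^h(q)$ changes the cost by $O(h)$.

The constants in the first part depend on the polytope only through an upper bound for its diameter. We may thus apply that part on $\Omega_h$ to the restriction of $\hat q$, and extend the resulting controls by zero. For $c\le\alpha/2$, the contribution of $\Omega\setminus\Omega_h$ to $c\|q-\hat q\|_2^2$ is covered by the control cost of $\hat q$ on that set. $\square$

**Theorem 7.2 (Convergence rates for the cost).** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex domain, and let Assumption 2.1 and (4.1) hold. Let $(\bar q,\bar u)$ be a global solution of (P). Let $(\bar q_h,\bar u_h)$ be a global solution of (P$_h$), with either variational discretization or piecewise constant controls.*

(i) *If $2<p\le4$ and $q_a<0<q_b$, then*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le Ch.$$

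(ii) *If $p>d$ and $q_a\le0\le q_b$, then*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le Ch\,(1+|\log h|)^{\frac p{p-d}}.$$

*The constant $C$ is independent of $h\in(0,1]$ and $\varepsilon\in[0,1]$. It depends on $u_d$ only through an upper bound for $\|u_d\|_2$.*

*Proof.* For both discretizations, $\mathcal Q^0_{h,\rm ad}\subset\mathcal Q_{h,\rm ad}\subset\mathcal Q_{\rm ad}$. Estimate (7.1) with $\hat q=\bar q$ gives $\bar J_h\le\bar J+C\eta_h$. Estimate (7.2) with $\hat q=\bar q_h$ gives $\bar J\le\bar J_h+C\eta_h$. $\square$

**Corollary 7.3 (Convergence rates for the controls).** *Assume (A) or (B). Let $\mathcal M$ be the set of globally optimal controls of (P), and suppose that, for some $\beta>0$,*

$$J(q,u(q))\ge\bar J+\beta\operatorname{dist}_{L^2}(q,\mathcal M)^2\qquad\forall q\in\mathcal Q_{\rm ad}.$$

*Then every globally optimal control $\bar q_h$ of (P$_h$) satisfies $\operatorname{dist}_{L^2}(\bar q_h,\mathcal M)\le C\eta_h^{1/2}$, where $C$ also depends on $\beta$.*

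*Proof.* Take $q$ from (7.2) with $\hat q=\bar q_h$. By Theorem 7.2,

$$\beta\operatorname{dist}_{L^2}(q,\mathcal M)^2+c\|q-\bar q_h\|_2^2\le\bar J_h-\bar J+C\eta_h\le C\eta_h.$$

The triangle inequality completes the proof. $\square$

Finally, we show that the room for improving the order in Theorem 7.2 vanishes as $p\to\infty$.

**Proposition 7.4 (Lower bound).** *Let $\boldsymbol S(\xi)=|\xi|^{p-2}\xi$ with $p>2$, and let $q_a<0<q_b$. Let $\Omega=\Omega_h$ be a fixed convex polytope with a quasi-uniform family of meshes. There is $c>0$ such that, for every mesh of the family, some $u_d$ with $\|u_d\|_\infty\le1$ gives*

$$\bar J_h-\bar J\ge c\,h^{1+\frac3{2p-3}}$$

*for both discretizations.*

*Proof.* Here constants may also depend on $|\Omega|$ and on the quasi-uniformity. Fix a nonzero $b\in C_0^\infty(\mathbb B_1(0))$ with $|b|\le1$ that is orthogonal to all affine functions. A small multiple of the Laplacian of a bump function will do. Each cell $K$ contains a ball $\mathbb B_\rho(x_K)$ with a common radius $\rho\sim h$. Define

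$$u_d(x):=\sum_{K\in\mathbb T_h}b\Big(\frac{x-x_K}\rho\Big).$$

Then $\|u_d\|_2\sim1$, and $u_d$ is orthogonal to $\mathcal V_h$. Hence the zero control solves (P$_h$), and $\bar J_h=\frac12\|u_d\|_2^2$.

For $\lambda\in(0,1]$, the function $u=\lambda u_d$ is the state of $q=-\operatorname{div}\boldsymbol S(\nabla u)$, and

$$\|q\|_\infty\lesssim\lambda^{p-1}h^{-p}.\tag{7.3}$$

Choose $\lambda=\delta h^{2p/(2p-3)}$. Then $\|q\|_\infty\lesssim\delta^{p-1}h^{p/(2p-3)}$, so $q$ is admissible for small $\delta$, independently of $h$. It follows that

$$\bar J_h-\bar J\ge\bar J_h-J(q,u)\ge\frac\lambda2\|u_d\|_2^2-\frac\alpha2\|q\|_2^2\ge\big(c\delta-C\delta^{2p-2}\big)h^{\frac{2p}{2p-3}}.$$

Since $2p-2>1$, a sufficiently small $\delta$ proves the assertion. $\square$

**Remark 7.5.** Take instead $\lambda=\delta h^{p/(p-1)}$ in this construction. By (7.3), the control is again admissible for small $\delta$, whereas

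$$\|\nabla^2u\|_2\sim h^{\frac p{p-1}-2}\to\infty\qquad(h\to0).$$

Thus the $W^{2,2}$-bound in [14, Assumption 7.2.4] fails for the $p$-Laplacian with $p>2$.

Moreover, $\nabla u$ has mean value zero on each cell. Therefore

$$\|\nabla(u-\varphi_h)\|_p\gtrsim\|\nabla u\|_2\sim h^{1/(p-1)}\qquad\forall\varphi_h\in\mathcal V_h.$$

So the optimal cost converges faster than any $W^{1,p}$-error estimate for the state that is uniform over the admissible controls.
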